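# A HARDY-TYPE CRITERION FOR THE INERTIAL SEQUENCES OF TSENG'S EXTRAGRADIENT ALGORITHM FOR MONOTONE VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Xu introduced an inertial Mann-type Tseng algorithm for finding a common solution of a monotone Lipschitz variational inequality and the fixed point problem of a quasi-nonexpansive mapping $U$ with $I-U$ demiclosed at zero. They proved weak convergence for non-decreasing inertial parameters $\alpha_n\in[0,\frac14]$ and relaxation parameters $0<\beta\le\beta_n\le\frac12$. For the same relaxation parameters and arbitrary $\alpha_n\ge0$ with $\limsup\alpha_n<1$, we prove that convergence on every solvable problem of this class is equivalent to a discrete Hardy-type inequality. If the inequality fails, the iterates tend to infinity for a smooth mapping of the plane. Under two side conditions, the criterion extends to vanishing relaxation and to inertia tending to one. For example, the choice $\alpha_n=\frac13+n^{-s}$, $\beta_n=\frac12$ $(s>0)$ guarantees convergence exactly when $s>\frac12$.

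**Keywords.** Variational inequality; Tseng's extragradient method; Inertial method; Quasi-nonexpansive mapping; Hardy inequality.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For an operator $A:H\to H$, we write $VI(C,A)$ for the set of points $x^*\in C$ that solve the variational inequality
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
Given also $U:H\to H$, we look for a point of $F:=VI(C,A)\cap Fix(U)$ under the following assumption.

**(P)** $A$ is monotone and $L$-Lipschitz continuous, $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and $F\ne\emptyset$.

Korpelevich's extragradient method [1] solves (1.1) with two projections per step. In 2000, Tseng [2] replaced the second projection by an explicit correction:
$$y_n=P_C(x_n-\tau Ax_n),\qquad x_{n+1}=y_n-\tau(Ay_n-Ax_n).\tag{1.2}$$
Thong and Hieu [3] studied (1.2) with an Armijo-type rule for $\tau$. In 2001, Alvarez and Attouch [4] added the inertial term $\alpha_n(x_n-x_{n-1})$ to the proximal point method and proved weak convergence for non-decreasing $\{\alpha_n\}$ with $\sup\alpha_n<\frac13$. Maingé [5] carried this technique over to Mann-type iterations.

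In 2020, Tian and Xu [6] combined these devices in the scheme
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\\ z_n=y_n-\tau_n(Ay_n-Aw_n),\\ x_{n+1}=(1-\beta_n)w_n+\beta_nUz_n,\end{cases}\tag{1.3}$$
with Armijo steps $\tau_n$. Call a pair of sequences $\alpha_n\ge0$, $\beta_n>0$ *admissible* if $\{x_n\}$ converges weakly to a point of $F$ for every problem satisfying (P) and every initialization. Their main result [6, Theorem 3.5] says that the pair is admissible if
$$0\le\alpha_n\le\alpha_{n+1}\le\tfrac14,\qquad 0<\beta\le\beta_n\le\tfrac12.\tag{1.4}$$

Weaker sufficient conditions are known for closely related iterations. Attouch and Cabot [7] treated relaxed inertial proximal methods with general parameter sequences, including $\alpha_n\to1$; see also [8]. Maulén, Fierro and Peypouquet [9] treated inertial Mann iterations of quasi-nonexpansive mappings. For constant parameters, their condition is
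$$\beta<\beta^*(\alpha):=\frac{(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{1.5}$$
Inertia on alternate steps is studied in [10, 11], and the case $U=I$ of (1.3), which allows more relaxation, in [12]. To our knowledge, no necessary and sufficient condition has been given for general inertial sequences.

This paper gives such a condition. Define
$$c_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad m_n=c_n\beta_n,\qquad q_n=1-\frac1{c_n},$$
$$k_{nn}=1,\qquad k_{ij}=k_{ji}=q_iq_{i+1}\cdots q_j\quad(i<j).$$
The weights $c_n$ are those of Attouch and Cabot [7]. We consider three conditions.

**(B)** $B:=\sup_n c_n^2\beta_n<\infty$.

**(D)** $\sum_n m_n=\infty$.

**(H)** There is $M\ge0$ such that every finitely supported real sequence $u$ satisfies the Hardy-type inequality
$$\sum_{i,j}k_{ij}m_im_ju_iu_j\le\sum_nm_nu_n^2+M\Big(\sum_nm_nu_n^4\Big)^{1/2}.$$

Our main result is Theorem 3.8. *If $0<\beta\le\beta_n\le\frac12$ and $\limsup\alpha_n<1$, the pair is admissible if and only if* (H) *holds. If* (B) *holds and $\limsup m_n\ne1$, the pair is admissible if and only if* (D) *and* (H) *hold.*

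The algorithm and the class of problems are those of [6]. The criterion needs no monotonicity of $\{\alpha_n\}$. For $\alpha\in(0,1)$ it allows equality in (1.5), and even a violation at every step if the excess is square summable. The main new tool is a fourth-order estimate, Lemma 3.4, which remains effective when the usual quadratic decrease of the energy vanishes.

Section 2 collects auxiliary results. Section 3 proves sufficiency and necessity. Section 4 evaluates the criterion for several families of parameters, and Section 5 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $[t]_+=\max\{t,0\}$. Empty products equal $1$. The projection $P_Cx$ is the point of $C$ satisfying $\langle x-P_Cx,y-P_Cx\rangle\le0$ for all $y\in C$.

The operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. The mapping $U$ is *quasi-nonexpansive* if $Fix(U)\neq\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(U)$. The mapping $I-U$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$.

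For a scalar sequence $u$ and $1\le\nu<\infty$, put $\|u\|_\nu=(\sum_nm_n|u_n|^\nu)^{1/\nu}$. The sequence $u^N$ agrees with $u$ for $n\le N$ and is zero afterwards. The next three lemmas are classical.

**Lemma 2.1** (Minty). *If $A$ is monotone and continuous, $x^*\in C$, and $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$, then $x^*\in VI(C,A)$.*

**Lemma 2.2** (Opial). *If $\lim\|x_n-p\|$ exists for every $p\in F$, then $\{x_n\}$ has at most one weak sequential cluster point in $F$.*

**Lemma 2.3** (Schur). *Let $t_{ij}\ge0$. If all row sums $\sum_jt_{ij}m_j$ and all column sums $\sum_it_{ij}m_i$ are at most $S$, then $u\mapsto(\sum_jt_{ij}m_ju_j)_i$ has norm at most $S$ with respect to each $\|\cdot\|_\nu$.*

For the rest of this section, assume (B). Then
$$c_n=1+\alpha_{n+1}c_{n+1},\qquad0\le q_n<1,\qquad m_n\le B(1-q_n).\tag{2.1}$$
Define
$$(Ku)_n=\sum_jk_{nj}m_ju_j,\qquad (Ju)_n=\sum_{i<n}q_i\cdots q_{n-1}m_iu_i,$$
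$$\mathcal Q(u)=\sum_nm_nu_n^2-\sum_{i,j}k_{ij}m_im_ju_iu_j.$$
Thus (H) reads $\mathcal Q(u)\ge-M\|u\|_4^2$. For $\kappa\in(0,1)$, let $K_\kappa$ be obtained from $K$ by keeping only the entries $k_{nj}<\kappa$.

**Lemma 2.4.** *The following hold.*

(i) *$k_{is}k_{sj}\le k_{ij}$ for all $i,j,s$.*

(ii) *The row and column sums of $K$, $J$ and $K_\kappa$ are at most $2B$, $B$ and $4B\kappa$, respectively.*

(iii) *$\sum_{i\le N<j}k_{ij}m_im_j\le B^2$ for every $N$.*

*Proof.* Part (i) is clear if two indices coincide. Otherwise, every factor of $k_{ij}$ occurs in $k_{is}$ or in $k_{sj}$.

By (2.1) and telescoping,
$$\sum_{j\ge n}q_n\cdots q_{j-1}m_j\le B,\qquad\sum_{i\le n}q_{i+1}\cdots q_nm_i\le B.\tag{2.2}$$
This gives (ii) for $K$ and $J$. If $j_0$ is the first index after $n$ with $k_{nj_0}<\kappa$, then $\sum_{j\ge j_0}k_{nj}m_j\le\kappa(m_{j_0}+B)\le2B\kappa$. The indices before $n$ are treated in the same way.

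The sum in (iii) equals $(\sum_{i\le N}q_i\cdots q_Nm_i)(\sum_{j>N}q_{N+1}\cdots q_jm_j)$, so (2.2) applies again. □

**Lemma 2.5.** *Condition* (H) *holds if and only if there is a positive sequence $h$ such that*
$$V_n:=\Big[\frac{(Kh)_n}{h_n}-1\Big]_+\quad\text{satisfies}\quad\sum_nm_nV_n^2<\infty.\tag{2.3}$$
*In that case $\limsup m_n\le1$, and every finitely supported $u$ satisfies*
$$\mathcal Q(u)\ge-\sum_nm_nV_nu_n^2.\tag{2.4}$$
*If* (H) *fails, there is a bounded positive sequence $h$ with $\|h\|_4=\infty$ and*
$$\mathcal Q(h^N)=-\|h^N\|_4^4+O(1)\qquad(N\to\infty).\tag{2.5}$$

*Proof.* Suppose (2.3) holds. The inequality $2u_iu_j\le u_i^2h_j/h_i+u_j^2h_i/h_j$ gives (2.4), and the Cauchy–Schwarz inequality then gives (H). Since $V_n\ge m_n-1$, we also get $\limsup m_n\le1$.

Next we construct, without assuming (H), a bounded positive solution of
$$h_n+h_n^3=(Kh)_n+2^{-n}.$$
Start from $h^{(0)}=0$, and let $h_n^{(r+1)}$ be the positive root of $t+t^3=(Kh^{(r)})_n+2^{-n}$. By induction, these numbers increase with $r$ and do not exceed $1+2B$. By monotone convergence, their limit $h$ is a solution. We have
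$$\mathcal Q(h^N)=\sum_{n\le N}m_nh_n(2^{-n}-h_n^3)+\sum_{i\le N<j}k_{ij}m_im_jh_ih_j,$$
so (2.5) follows from Lemma 2.4(iii). Moreover, $V_n\le h_n^2$ for this $h$.

If $\|h\|_4<\infty$, then (2.3), and hence (H), holds. If $\|h\|_4=\infty$, then (2.5) shows that (H) fails. This proves the remaining assertions. □

## 3. Main results

We first prove convergence under the criterion and then construct counterexamples when it fails. Condition (B) is in force in Lemmas 3.3, 3.4 and 3.6.

### 3.1. Weak convergence

In this subsection we assume (P). The algorithm is that of [6], run indefinitely, with arbitrary $\alpha_n\ge0$ and $\beta_n>0$.

**Algorithm 3.1.** *Initialization:* Take $\gamma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$.

*Step 1:* Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$. Let $\tau_n$ be the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(w_n-\tau Aw_n)$ satisfies $\tau\|Aw_n-Ay\|\le\mu\|w_n-y\|$. Let $y_n$ be the corresponding point $y$.

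*Step 2:* Put $z_n=y_n-\tau_n(Ay_n-Aw_n)$.

*Step 3:* Put $x_{n+1}=(1-\beta_n)w_n+\beta_nUz_n$, increase $n$ by one and return to Step 1.

Write
$$g_n=w_n-Uz_n,\qquad r_n=\|w_n-y_n\|+\|g_n\|.$$
The first lemma is standard [2, 3, 6].

**Lemma 3.2.** *For $p\in F$, put $\sigma_n=\|w_n-p\|^2-\|Uz_n-p\|^2$. Then*
$$\sigma_n\ge(1-\mu^2)\|w_n-y_n\|^2,\qquad2\langle g_n,w_n-p\rangle=\|g_n\|^2+\sigma_n.\tag{3.1}$$
*If $w_{n_j}\rightharpoonup x^*$ and $r_{n_j}\to0$, then $x^*\in F$.*

*Proof.* Every $\tau\le\mu/L$ passes the test, so $\tau_n\ge\min\{\gamma,\mu l/L\}$. The projection inequality and monotonicity give
$$\langle w_n-z_n,y_n-x\rangle\ge\tau_n\langle Ay_n,y_n-x\rangle\ge\tau_n\langle Ax,y_n-x\rangle,\quad\forall x\in C.\tag{3.2}$$
For $x=p$ the right-hand side is nonnegative. Also $\|z_n-y_n\|\le\mu\|w_n-y_n\|$, and
$$\|z_n-p\|^2=\|w_n-p\|^2-\|w_n-y_n\|^2+\|z_n-y_n\|^2-2\langle w_n-z_n,y_n-p\rangle.$$
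Together with $\|Uz_n-p\|\le\|z_n-p\|$, these facts prove the inequality in (3.1). The identity follows by expanding $\|w_n-p-g_n\|^2$.

Along the given subsequence, $w_n-y_n$, $w_n-z_n$ and $z_n-Uz_n$ tend to zero. Hence $x^*\in C\cap Fix(U)$. Divide (3.2) by $\tau_n$, pass to the limit and apply Lemma 2.1 to get $x^*\in VI(C,A)$. □

We use the auxiliary sequence familiar from Nesterov's accelerated method:
$$\xi_n=x_n+\alpha_nc_n(x_n-x_{n-1}),\qquad b_n=x_n-\xi_n.$$
By (2.1), $\xi_{n+1}=x_n+c_n(x_{n+1}-x_n)$. Since $x_{n+1}=w_n-\beta_ng_n$, we obtain
$$w_n=q_nx_n+(1-q_n)\xi_n,\qquad x_{n+1}=q_nx_n+(1-q_n)\xi_{n+1},\tag{3.3}$$
$$\xi_{n+1}=\xi_n-m_ng_n,\qquad w_n=\xi_n+q_nb_n,\qquad b_{n+1}=q_n(b_n+m_ng_n).\tag{3.4}$$

Fix $p\in F$ and a finite interval $\Lambda=\{n_0,\dots,N\}$. Let $a_n=\|g_n\|$ for $n\in\Lambda$, and $a_n=0$ otherwise. For $n\in\Lambda$, put
$$f_n=(Ka)_n,\qquad v_n=q_{n_0}\cdots q_nb_{n_0},\qquad\theta_n=\sum_{s\in\Lambda}k_{ns}m_s\big(a_na_s-\langle g_n,g_s\rangle\big)\ge0.$$
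Finally, let
$$R=\max\{\|x_{n_0}-p\|,\|\xi_{n_0}-p\|,\dots,\|\xi_{N+1}-p\|\}.$$

**Lemma 3.3.** *For $n\in\Lambda$, we have $\|w_n-p\|\le R$, $a_n\le2R$ and*
$$w_n=\xi_{n_0}+v_n-\sum_{n_0\le s<n}(1-k_{sn})m_sg_s.\tag{3.5}$$
*Moreover,*
$$\|\xi_{N+1}-p\|^2+\mathcal Q(a)+\sum_{n\in\Lambda}m_n(\sigma_n+\theta_n)\le\|\xi_{n_0}-p\|^2+4BR\|b_{n_0}\|.\tag{3.6}$$

*Proof.* The convex combinations in (3.3) give $\|w_n-p\|\le R$ by induction. Then $a_n\le2R$, because $\sigma_n\ge0$. By (3.4),
$$w_n-\xi_n=v_n+\sum_{n_0\le s<n}k_{sn}m_sg_s,$$
which yields (3.5). This formula and (3.1) also give
$$\begin{aligned}\|\xi_{n+1}-p\|^2-\|\xi_n-p\|^2={}&-m_n(a_n^2+\sigma_n)+m_n^2a_n^2\\&+2\sum_{n_0\le s<n}k_{sn}m_sm_n\langle g_s,g_n\rangle+2m_n\langle g_n,v_n\rangle.\end{aligned}$$
Summing over $\Lambda$, we find that the left-hand side of (3.6) equals $\|\xi_{n_0}-p\|^2+2\sum_\Lambda m_n\langle g_n,v_n\rangle$. By (2.2), $\sum_\Lambda m_n\|v_n\|\le B\|b_{n_0}\|$, and (3.6) follows. □

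Under (H), the term $\mathcal Q(a)$ in (3.6) may be negative. The next lemma compensates for this. It expresses the fact that, when the other losses are small, the directions of the vectors $g_n$ must turn, and turning is recorded by $\theta_n$.

**Lemma 3.4.** *Suppose that $m_n\le\bar m<1$ on $\Lambda$, and put*
$$\delta_n=\sigma_n+\theta_n+(a_n-f_n)^2+\|v_n\|^2.$$
*There is a constant $M_1$, depending only on $B$ and $\bar m$, such that*
$$\|a\|_4^4\le M_1R^2\sum_{n\in\Lambda}m_n\delta_n.$$

*Proof.* Let $\lambda=(1-\bar m)/2$. Choose $\kappa\in(0,\frac12]$ with $24B\kappa\le\lambda$, and then $\eta>0$ with $\eta+120\eta\kappa^{-3}\le\lambda/2$. All indices below belong to $\Lambda$. Call $n$ *good* if
$$a_n>0\quad\text{and}\quad4R^2\delta_n\le\eta^2a_n^4.$$
Let $a'$ be the sequence $a$ with its good entries replaced by zero. Then
$$\|a'\|_4^4\le4\eta^{-2}R^2\sum_\Lambda m_n\delta_n.$$
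It therefore suffices to bound $\|a\|_4$ by a constant multiple of $\|a'\|_4$.

**Step 1.** *Estimates at one good index.* Let $n$ be good and put $e_n=g_n/a_n$. Since $a_n\le2R$, we have $\delta_n\le\eta^2a_n^2$. With (3.1), this gives
$$|a_n-f_n|\le\eta a_n,\qquad\|v_n\|\le\eta a_n,\qquad|2\langle e_n,w_n-p\rangle-f_n|\le2\eta a_n.\tag{3.7}$$
In particular, $a_n/2\le f_n\le3a_n/2$. Since
$$\|g_s-a_se_n\|^2=\frac{2a_s}{a_n}\big(a_na_s-\langle g_n,g_s\rangle\big),$$
the Cauchy–Schwarz inequality gives
$$\sum_sk_{ns}m_s\|g_s-a_se_n\|\le\Big(\frac{2f_n\theta_n}{a_n}\Big)^{1/2}\le\frac{\eta a_n^2}{R}.\tag{3.8}$$
If $s$ is also good, Lemma 2.4(i) gives $k_{ns}f_s\le f_n$, and so
$$k_{ns}a_s\le3a_n.\tag{3.9}$$

**Step 2.** *An estimate between two good indices.* Let $i<j$ be good, with $k:=k_{ij}>0$, and let $\bar a=\max\{a_i,a_j\}$. We prove that
$$k(1-k)\sum_{s=i}^jm_sa_s\le20\eta\bar a.\tag{3.10}$$

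Choose $n\in\{i,j\}$ with $a_n=\bar a$. By Lemma 2.4(i), $kk_{ns}\le\min\{k_{is},k_{js}\}$. Applying (3.8) at $i$ and at $j$, we get
$$kf_n\|e_i-e_j\|=\sum_skk_{ns}m_s\|a_se_i-a_se_j\|\le\frac{2\eta\bar a^2}{R}.$$
Thus $\|e_i-e_j\|\le4\eta\bar a/(kR)$. By (3.7) and $\|w_j-p\|\le R$,
$$\begin{aligned}2\langle e_i,w_i-w_j\rangle&=2\langle e_i,w_i-p\rangle-2\langle e_j,w_j-p\rangle+2\langle e_j-e_i,w_j-p\rangle\\&\le f_i-f_j+12\eta\bar a/k.\end{aligned}\tag{3.11}$$

On the other hand, (3.5) gives $w_i-w_j=v_i-v_j+\sum_s\pi_sm_sg_s$, where
$$\pi_s=\begin{cases}k_{si}-k_{sj},&s<i,\\1-k_{sj},&i\le s\le j,\\0,&s>j.\end{cases}$$
In each case $0\le\pi_s\le k_{is}/k$. Hence (3.7), (3.8) and $a_i\le2R$ imply
$$\langle e_i,w_i-w_j\rangle\ge\sum_s\pi_sm_sa_s-4\eta\bar a/k.$$
Combining this with (3.11), we obtain
$$\sum_s(2\pi_s+k_{js}-k_{is})m_sa_s\le20\eta\bar a/k.$$
For $s<i$ and for $s>j$, the coefficient in parentheses is $|k_{is}-k_{js}|\ge0$. For $i\le s\le j$, it is
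$$2-k_{is}-k_{sj}\ge1-k_{is}k_{sj}\ge1-k.$$
This proves (3.10).

**Step 3.** *Good entries are controlled by the other entries.* Fix a good $n$, and let $G$ be the set of good $s>n$ with $k_{ns}\ge\kappa$. Suppose $G\ne\emptyset$ and let $j=\max G$.

If $k_{nj}\le1-\kappa$, then (3.9) and (3.10) give
$$\sum_{s\in G}k_{ns}m_sa_s\le60\eta\kappa^{-3}a_n.$$
If $k_{nj}>1-\kappa$, then
$$\sum_{s=n}^jm_s\le B\sum_{s=n}^j(1-q_s)\le-B\log k_{nj}\le2B\kappa,$$
and (3.9) bounds the sum over $G$ by $6B\kappa a_n$. The same bounds hold for the good $s<n$ with $k_{ns}\ge\kappa$, on using the smallest such index. Therefore
$$(1-\eta)a_n\le f_n\le(\bar m+120\eta\kappa^{-3}+12B\kappa)a_n+(Ka')_n+(K_\kappa a)_n.$$
By the choice of $\kappa$ and $\eta$, we get $\lambda a_n\le(Ka')_n+(K_\kappa a)_n$ for every good $n$. Lemmas 2.3 and 2.4 now yield
$$\lambda\|a-a'\|_4\le2B\|a'\|_4+\tfrac\lambda6\|a\|_4.$$
Hence $\|a\|_4\le\frac65(1+2B/\lambda)\|a'\|_4$, as required. □

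**Theorem 3.5.** *Assume* (P). *Let $\alpha_n\ge0$ and $\beta_n>0$ satisfy* (B), (D), (H) *and $\limsup m_n<1$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $F$.*

*Proof.* Fix $p\in F$ and $\bar m\in(\limsup m_n,1)$. Take $V$ from Lemma 2.5 and put
$$\varepsilon(n_0)=\Big(\sum_{n\ge n_0}m_nV_n^2\Big)^{1/2}.$$
Then $\varepsilon(n_0)\to0$. We consider only $n_0$ so large that $\varepsilon(n_0)\le1$ and $m_n\le\bar m$ for $n\ge n_0$. By (2.4),
$$\mathcal Q(u)\ge-\varepsilon(n_0)\|u\|_4^2\quad\text{for every }u\text{ supported in }\Lambda.\tag{3.12}$$

**Step 1.** *There is $M_2$, depending only on $B$ and $\bar m$, such that $X:=\|a\|_4^2\le M_2R^2$.*

Since $\|b_{n_0}\|\le2R$, inequalities (3.6) and (3.12) give
$$\mathcal Q(a)\le(1+8B)R^2,\qquad\sum_\Lambda m_n(\sigma_n+\theta_n)\le(1+8B)R^2+X.\tag{3.13}$$
Let $u_n=a_n-f_n$ on $\Lambda$ and $u_n=0$ elsewhere, and put $t=1/(1+2B)$. By Lemmas 2.3 and 2.4, $\|a-tu\|_4\le2\|a\|_4$ and $t\mathcal Q(u)\le\|u\|_2^2$. Hence
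$$-4X\le\mathcal Q(a-tu)=\mathcal Q(a)-2t\|u\|_2^2+t^2\mathcal Q(u)\le(1+8B)R^2-t\|u\|_2^2.$$
Also $\sum_\Lambda m_n\|v_n\|^2\le4BR^2$. Thus $\sum_\Lambda m_n\delta_n\le M'(R^2+X)$, where $M'$ depends only on $B$. Lemma 3.4 gives $X^2\le M_1M'R^2(R^2+X)$, which proves the claim.

**Step 2.** *The iterates are bounded and $\sum_nm_nr_n^4<\infty$.*

By (3.6), (3.12) and Step 1,
$$\|\xi_{N+1}-p\|^2\le\|\xi_{n_0}-p\|^2+4BR\|b_{n_0}\|+\varepsilon(n_0)M_2R^2.\tag{3.14}$$
Fix $n_0$ with $\varepsilon(n_0)M_2\le\frac12$. Since $R$ is non-decreasing in $N$, (3.14) implies
$$R^2\le\|x_{n_0}-p\|^2+\|\xi_{n_0}-p\|^2+4BR\|b_{n_0}\|+\tfrac12R^2.$$
So $R$ is bounded independently of $N$, and $\{\xi_n\}$, $\{x_n\}$, $\{w_n\}$ and $\{\sigma_n\}$ are bounded. Letting $N\to\infty$ in Step 1 and in (3.13), we get $\sum m_n\|g_n\|^4<\infty$ and $\sum m_n\sigma_n<\infty$. By (3.1), $\sum m_nr_n^4<\infty$.

**Step 3.** *We have $b_n\to0$, and $\lim\|\xi_n-p\|$ exists.*

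By (3.4), (2.2) and Hölder's inequality, for $n>j$,
$$\|b_n\|\le q_j\cdots q_{n-1}\|b_j\|+B^{3/4}\Big(\sum_{i\ge j}m_i\|g_i\|^4\Big)^{1/4}.$$
Conditions (B) and (D) give $\sum(1-q_n)=\infty$, so the product tends to zero as $n\to\infty$. Letting $j\to\infty$ afterwards, we obtain $b_n\to0$. Thus $x_n-\xi_n\to0$ and $w_n-\xi_n\to0$.

In (3.14), $R$ is now bounded uniformly in $n_0$ and $N$. Let $N\to\infty$ and then $n_0\to\infty$. This gives $\limsup\|\xi_n-p\|\le\liminf\|\xi_n-p\|$.

**Step 4.** *Weak convergence.*

By (D) and Step 2, $r_n\to0$ along a subsequence. Passing to a further subsequence and using Lemma 3.2, we find a weak cluster point $x^*\in F$ of $\{\xi_n\}$. Since $p\in F$ was arbitrary, Lemma 2.2 shows that $x^*$ is the only cluster point in $F$.

Fix a unit vector $e$ and $t>0$, and put
$$E=\{n:\langle\xi_n-x^*,e\rangle\ge t\}.$$
There is $\delta>0$ such that $r_n\ge\delta$ for all large $n\in E$. Otherwise Lemma 3.2 would produce a second cluster point in $F$. By Step 2,
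$$\sum_{n\in E}m_n\|g_n\|<\infty,\qquad m_n\|g_n\|\le B^{3/4}(m_n\|g_n\|^4)^{1/4}\to0.$$
The complement of $E$ is infinite. For large $n$, let $j=j(n)$ be the last index $j\le n$ outside $E$, so that $j(n)\to\infty$. By (3.4),
$$\langle\xi_n-x^*,e\rangle\le t+m_j\|g_j\|+\sum_{i\in E,\ i>j}m_i\|g_i\|.$$
The right-hand side tends to $t$. As $t$ and $e$ are arbitrary, $\xi_n\rightharpoonup x^*$, and hence $x_n\rightharpoonup x^*$. □

### 3.2. Necessity of the criterion

Rotations of the plane are the customary test for inertial methods; see [8, 9]. We let the angle vary and choose it by Lemma 2.5. Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$x_0=x_1=1,\quad w_n=x_n+\alpha_n(x_n-x_{n-1}),\quad x_{n+1}=(1-\beta_n)w_n+\beta_ne^{-\mathrm i\omega_n}w_n.\tag{3.15}$$
Define $\xi_n$ and $b_n$ as before. Then (3.4) holds with $g_n=\zeta_nw_n$, where $\zeta_n=1-e^{-\mathrm i\omega_n}$.

**Lemma 3.6.** *Let $0<\omega_n\le\bar\omega:=\min\{1,1/(20B)\}$. Then $\xi_n\ne0$, and both $x_n/\xi_n$ and $w_n/\xi_n$ lie within $\frac1{10}$ of $1$. Moreover, there is $M_3$, depending only on $B$, such that*
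$$\big|\log|\xi_{N+1}|^2+\mathcal Q(\omega^N)\big|\le M_3\|\omega^N\|_4^4,\quad\forall N\ge1.\tag{3.16}$$

*Proof.* As long as $\xi_n\neq0$, put
$$\chi_n=\frac{b_n}{\xi_n},\qquad\phi_n=\zeta_n(1+q_n\chi_n),\qquad\psi_n=\frac{\phi_n(1+\chi_n)}{1-m_n\phi_n}.$$
Then $\xi_1=1$ and $\chi_1=0$, and (3.4) becomes
$$\xi_{n+1}=(1-m_n\phi_n)\xi_n,\qquad\chi_{n+1}=q_n(\chi_n+m_n\psi_n).$$
In particular, $\chi=J\psi$.

Suppose $|\psi_i|\le2\omega_i$ for all $i<n$. Then $|\chi_n|\le2B\bar\omega\le\frac1{10}$. Since $|\zeta_n|\le\omega_n$, it follows that $|\phi_n|\le1.1\,\omega_n$, $m_n|\phi_n|\le0.055$ and $|\psi_n|\le2\omega_n$. By induction these bounds hold for all $n$, and the first assertions follow.

Put $\lambda_n=\omega_n+|\chi_n|$. In the rest of the proof, norms are taken over $1\le n\le N$, implied constants depend only on $B$, and $W=\|\omega^N\|_4$. We have
$$2\operatorname{Re}\zeta_n=|\zeta_n|^2=\omega_n^2+O(\omega_n^4),\qquad\operatorname{Im}\zeta_n=\omega_n+O(\omega_n^3),$$
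$$\psi_n=\zeta_n\big(1+(1+q_n)\chi_n+m_n\zeta_n+O(\lambda_n^2)\big).$$
Consequently,
$$\operatorname{Re}\psi_n=O(\lambda_n^2),\qquad\operatorname{Im}\psi_n=\omega_n+O(\lambda_n|\operatorname{Re}\chi_n|+\lambda_n^3).$$
The kernel of $J$ is real and lower triangular. Lemmas 2.3 and 2.4 and Hölder's inequality therefore give, in turn,
$$\|\lambda\|_4=O(W),\qquad\|\operatorname{Re}\chi\|_2=O(W^2),\qquad\|\operatorname{Im}\chi-J\omega\|_{4/3}=O(W^3).\tag{3.17}$$

Next, $|1-m_n\phi_n|^2-1=-2m_n\operatorname{Re}\phi_n+m_n^2|\phi_n|^2=O(m_n\lambda_n^2)$. Expanding this expression and the logarithm, we find
$$\log\Big|\frac{\xi_{n+1}}{\xi_n}\Big|^2=m_n\Big[(m_n-1)\omega_n^2+2q_n\omega_n\operatorname{Im}\chi_n+O(\lambda_n^2|\operatorname{Re}\chi_n|+\lambda_n^4)\Big].$$
On the other hand,
$$-\mathcal Q(\omega^N)=\sum_{n\le N}m_n\big[(m_n-1)\omega_n^2+2q_n\omega_n(J\omega)_n\big].$$
Sum the first formula over $n\le N$ and subtract the second. By (3.17) and Hölder's inequality, the difference is $O(W^4)$. □

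**Theorem 3.7.** *Assume* (B), *and suppose that* (D) *or* (H) *fails. Let $H=C=\mathbb R^2$ and $A=0$. There is a $C^\infty$ mapping $U$, with $\|Ux\|=\|x\|$ and $Fix(U)=\{0\}$, for which Algorithm 3.1 started at $x_0=x_1=(1,0)$ does not converge to $0$. If* (H) *fails, $U$ can be chosen so that $\|x_n\|\to\infty$.*

*Proof.* Such data satisfy (P), with $F=\{0\}$ and $z_n=w_n$.

If (D) fails, take $Ux=e^{-\mathrm i\bar\omega}x$. Both $\mathcal Q(\omega^N)$ and $\|\omega^N\|_4$ are then bounded. By Lemma 3.6, $|x_n|$ is bounded away from zero.

Suppose that (H) fails. Take $h$ as in (2.5), and choose $t>0$ with $2t\sup_nh_n\le\bar\omega$ and $32M_3t^2\le1$. Select successively
$$\omega_n\in[th_n,(1+2^{-n})th_n]$$
so that $w_{n+1}\notin\{w_1,\dots,w_n\}$ in (3.15). This is possible because $w_{n+1}$ is an affine function of $e^{-\mathrm i\omega_n}$ with coefficient $(1+\alpha_{n+1})\beta_nw_n\ne0$. Thus only finitely many values of $\omega_n$ are excluded.

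The sequences $\omega$ and $h$ are bounded, and $\|\omega-th\|_1<\infty$. By Lemma 2.4(ii), $\mathcal Q(\omega^N)=t^2\mathcal Q(h^N)+O(1)$. Hence (2.5) and (3.16) give
$$\log|\xi_{N+1}|^2\ge(t^2-16M_3t^4)\|h^N\|_4^4-O(1)\to\infty.$$
Therefore $|x_n|\to\infty$ and $|w_n|\to\infty$.

The points $w_n$ are distinct and have no accumulation point. Using bump functions supported in a locally finite family of disjoint discs, choose a smooth $\Omega:\mathbb C\to(0,\bar\omega]$ with $\Omega(w_n)=\omega_n$ for all $n$. The mapping $Ux=e^{-\mathrm i\Omega(x)}x$ preserves norms and fixes only $0$. For this mapping, Algorithm 3.1 generates exactly (3.15). □

**Theorem 3.8.** *Let $\alpha_n\ge0$ and $\beta_n>0$.*

(i) *Suppose that* (B) *holds and $\limsup m_n\ne1$. Then the pair is admissible if and only if* (D) *and* (H) *hold.*

(ii) *Suppose that $0<\beta\le\beta_n\le\frac12$ and $\limsup\alpha_n<1$. Then the pair is admissible if and only if* (H) *holds.*

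*Proof.* Under (B), condition (H) implies $\limsup m_n\le1$ by Lemma 2.5. So (i) follows from Theorems 3.5 and 3.7.

In (ii), $\{c_n\}$ is bounded and $m_n\ge\beta$, so (B) and (D) hold. It remains to show that (H) excludes $\limsup m_n=1$. Take $h$ and $V$ as in (2.3). Then $V_n\to0$, and
$$k_{n,n+1}m_{n+1}h_{n+1}\le(1+V_n-m_n)h_n,\qquad k_{n,n+1}m_nh_n\le(1+V_{n+1})h_{n+1}.$$
Multiplying, we obtain
$$\beta^2k_{n,n+1}^2\le(1+V_n-m_n)(1+V_{n+1}).$$
If $m_n\to1$ along a subsequence, then $k_{n,n+1}\to0$ and $m_n(1-k_{n,n+1})\to1$ along it. But (2.1) gives
$$m_n(1-k_{n,n+1})=\beta_n(1+\alpha_{n+1}),$$
whose upper limit is less than $1$. This is a contradiction. □

**Remark 3.9.** The restriction $\limsup m_n\ne1$ cannot be dropped from (i). For $\alpha_n=0$ and $\beta_n=1$, conditions (B), (D) and (H) hold, but the iterates oscillate when $C=H$, $A=0$, $U=-I$ and $x_1\neq0$.

## 4. Examples

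We now evaluate the criterion in concrete cases. Let $\mathbf 1$ be the constant sequence $1$, and put
$$S_n^-=\sum_{i<n}q_i\cdots q_{n-1}m_i,\qquad S_n^+=\sum_{j>n}q_{n+1}\cdots q_jm_j.$$
Under (B), these sums are at most $B$, and
$$(K\mathbf 1)_n=m_n+q_n(S_n^-+S_n^+),\quad S_{n+1}^-=q_n(S_n^-+m_n),\quad S_{n-1}^+=q_n(S_n^++m_n).\tag{4.1}$$

**Example 4.1** (The boundary of (1.5) and beyond). *Let $\alpha\in(0,1)$. A pair is admissible whenever*
$$\sum_n\beta_n=\infty,\qquad\sum_n\Big([\alpha_n-\alpha]_+^2+[\beta_n-\beta^*(\alpha)]_+^2\Big)<\infty.$$

Indeed, $\{c_n\}$ and $\{\beta_n\}$ are bounded, so (B) and (D) hold. Put
$$c=\frac1{1-\alpha},\qquad m=c\beta^*(\alpha),\qquad S=\frac{\alpha m}{1-\alpha}.$$
Then $S=\alpha(S+m)$ and $m+2\alpha S=1$. In particular, $m<1$.

We use the following consequence of Young's convolution inequality. If a bounded nonnegative sequence satisfies $u_n\le\alpha u_{n+1}+d_n$ for all $n$, or $u_{n+1}\le\alpha u_n+d_n$ for all $n$, with $d\in\ell^2$, then $u\in\ell^2$.

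Since $c_n-c=\alpha(c_{n+1}-c)+(\alpha_{n+1}-\alpha)c_{n+1}$, the sequence $[c_n-c]_+$ lies in $\ell^2$. Hence so do $[q_n-\alpha]_+$ and $[m_n-m]_+$. By (4.1), the same is true of $[S_n^\pm-S]_+$, and then of $[(K\mathbf 1)_n-1]_+$. Thus (2.3) holds with $h=\mathbf 1$, and $\limsup m_n\le m<1$. Theorem 3.5 applies.

As $\beta^*(\frac13)=\frac12$, condition (1.4) can in particular be replaced by
$$0\le\alpha_n\le\tfrac13,\qquad0<\beta_n\le\tfrac12,\qquad\sum_n\beta_n=\infty.$$

**Example 4.2** (The exponent $2$ is exact). *Let $\beta_n=\frac12$ and $\alpha_n=\frac13+\epsilon_n$, where $\epsilon_n$ decreases to $0$. The pair is admissible if and only if $\sum\epsilon_n^2<\infty$.*

Sufficiency follows from Example 4.1. For necessity, observe that $q_n\ge\frac13$ and $m_n\ge\frac34+\frac12\epsilon_{n+1}$. Hence
$$(K\mathbf 1)_n\ge1+\tfrac12\epsilon_{n+1}-O(3^{-n}).$$
Let $u_n=\sqrt{\epsilon_{n+1}}$ for $n\le N$, and $u_n=0$ afterwards. We have
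$$-\mathcal Q(u)=\sum_nm_n\big((K\mathbf 1)_n-1\big)u_n^2-\sum_{i<j}k_{ij}m_im_j(u_i-u_j)^2.$$
Since $(u_i-u_j)^2\le u_1\sum_{i\le s<j}(u_s-u_{s+1})$, Lemma 2.4(iii) bounds the last sum by $B^2u_1^2$. Thus $-\mathcal Q(u)\ge\frac12\|u\|_4^4-O(1)$. Condition (H) then forces $\|u\|_4$ to be bounded in $N$, that is, $\sum\epsilon_n^2<\infty$.

**Example 4.3** (Inertia of Nesterov type). *Let $a>1$, $b>0$ and*
$$\alpha_n=\frac n{n+a},\qquad\beta_n=\frac b{(n+a)^2}.$$
*The pair is admissible if and only if $2b\le(a-1)^2$.*

The sequence $(n+a)/(a-1)$ satisfies the recursion in (2.1), and $j\alpha_1\cdots\alpha_j\to0$. Hence $c_n=(n+a)/(a-1)$. It follows that $B=b/(a-1)^2$, that $m_n=B(1-q_n)\to0$, and that (D) holds.

If $2B\le1$, Lemma 2.4(ii) gives $K\mathbf 1\le1$, so (H) holds.

Let $2B>1$. Since $m_n=B(1-q_n)$, $q_n\to1$ and $\sum(1-q_n)=\infty$, telescoping gives $S_n^\pm\to B$. Thus $(K\mathbf 1)_n\to2B$. By Lemma 2.4(iii),
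$$-\mathcal Q(\mathbf 1^N)\sim(2B-1)\sum_{n\le N}m_n,$$
whereas $\|\mathbf 1^N\|_4^2=(\sum_{n\le N}m_n)^{1/2}$. So (H) fails, and Theorem 3.8(i) completes the argument.

For comparison, the conditions for parameters of this type in [7], stated there for resolvents, include $2b<a(a-2)$ in our normalization. The range above is larger and is nonempty also for $1<a\le2$.

**Example 4.4** (Periodic parameters). Let both sequences have period $d$, with $\alpha_1\cdots\alpha_d<1$. Then (B) and (D) hold. Extend $q_n$ and $m_n$ periodically to $\mathbb Z$, and let $\varrho$ be the spectral radius of the $d\times d$ matrix
$$\widehat K_{ij}=m_j\sum_{r\in\mathbb Z}k_{i,j+rd}.$$
*Condition* (H) *holds if and only if $\varrho\le1$.*

The matrix is nonnegative and self-adjoint for the weights $m_j$, so it splits into irreducible blocks. If $\varrho\le1$, the Perron–Frobenius theorem gives a positive periodic $h$ with $Kh\le h$, and (2.3) holds. If $\varrho>1$, let $u$ be a nonnegative eigenvector for $\varrho$, extended periodically. The estimate of Lemma 2.4(iii), used at both ends of $\{1,\dots,N\}$, gives
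$$-\mathcal Q(u^N)=(\varrho-1)\|u^N\|_2^2+O(1).$$
This grows linearly in $N$, while $\|u^N\|_4^2=O(\sqrt N)$. Hence (H) fails.

For instance, let $\beta_n=\frac12$ and $\{\alpha_n\}=(0,\alpha,\alpha,0,\alpha,\alpha,\dots)$ with $0\le\alpha<1$. Then $c_1=1+\alpha+\alpha^2$, $c_2=1+\alpha$ and $c_3=1$. Up to symmetry and periodicity, the only off-diagonal entry of the kernel that can be nonzero is $k_{12}=\alpha^2/c_1$. So $\varrho\le1$ means
$$c_1\le2,\qquad c_1(2-c_1)(2-c_2)\ge c_2\alpha^4.$$
The second inequality simplifies to $\alpha+\alpha^2+\alpha^3\le1$, which implies the first. By Theorem 3.8(ii), this pair is admissible exactly when $\alpha+\alpha^2+\alpha^3\le1$, that is, when $\alpha\le0.5436\ldots$.

## 5. Conclusion

For the relaxation parameters of Tian and Xu, we have determined all nonnegative inertial sequences with upper limit below one for which their algorithm converges on every problem satisfying (P). They are the sequences satisfying (H). Together with (D), the same inequality decides admissibility for all pairs with $\sup c_n^2\beta_n<\infty$ and $\limsup c_n\beta_n\ne1$. Pairs outside the two ranges of Theorem 3.8 are not classified here. The necessity statements concern the whole class (P), and smaller classes, such as nonexpansive $U$ or $U=I$, may admit more parameters.
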